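# Sharp Norm-based Generalization Bounds for Convolutional Networks: A Phase Transition at the $\ell_4$ Operator Norm

Claude

*Autonomous unpublished manuscript*

**Abstract**—How far weight sharing can reduce a norm-based generalization bound is a basic question about convolutional networks. Yi, Jin, Huang, and Jin recently stated two such bounds for fully convolutional ReLU networks. One uses the $\ell_1$ norms of the filters. The other uses spectral norms and does not depend on the filter length. These norms are the endpoints $p=\infty$ and $p=2$ of the scale of $\ell_p$ operator norms. We determine the best possible bound at every point of this scale, up to logarithms, for any fixed depth $d\ge2$ and number of channels. Let $\rho$ be the Euclidean input radius times the product of the layer norms, divided by the margin. For $p>2$ and unrestricted filter length, the sample complexity is $\rho^{\max\{p,4\}/(p-2)}$, and we also find its order for every finite filter length. Consequently, the $\ell_1$ bound improves from quadratic to linear in $\rho$, and no further. The usual quadratic bound holds independently of the filter length exactly when $p\ge4$. The spectral-norm bound fails already for two layers. The upper bound uses a nonlinear sketch of convolution, and the lower bound uses flat sign sequences and Bourgain's $\Lambda(p)$ sets.

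## I. Introduction

Margin theory explains generalization through the size of a network's weights rather than their number [2]. A typical result bounds the gap between test error and empirical margin loss by $\sqrt{\Delta/m}$, where $m$ is the sample size. The complexity term $\Delta$, which we also call the sample complexity, is usually the square of a product of layer norms over the margin, multiplied by factors that describe the architecture.

Convolutional networks should admit particularly small complexity terms, because one filter serves every position. Yi, Jin, Huang, and Jin [1] pursue this idea in a PAC-Bayesian framework with structured sensitivity matrices. They state a bound for circulant layers in terms of peak frequency responses, and a bound for Toeplitz layers in terms of $\ell_1$ filter norms. We ask what the smallest valid complexity term is for these two norms and for the operator norms between them.

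### A. Related Works

Spectrally-normalized margin bounds were established in [3], [4]. Bounds with little or no explicit width dependence appear in [5], [6] and, most recently, [7]. Those based on Frobenius norms still grow with the signal length on convolutional layers, since each filter is counted once per position. Golowich, Rakhlin, and Shamir [5, Theorem 2] also give a bound in terms of row-wise $\ell_1$ norms. It applies well to convolutions and is quadratic in the norm product.

Bounds designed for weight sharing either depend on the number of filter parameters [8], [9] or cover the filters by means of their norms [10], [11]. The closest to our upper bound is that of Ledent et al. [10], which uses $\ell_\infty$ covers and is quadratic in the inverse margin. Vardi, Shamir, and Srebro [12] show that spectral norms alone do not give width-free guarantees for dense two-layer ReLU networks. For a convolutional layer followed by a linear output, they give a spectral-norm bound that depends on the overlap between patches. For linear predictors, it is known that pairing $\ell_1$ weights with Euclidean inputs gives better than quadratic entropy bounds [13]. To our knowledge, neither a linear bound for deep convolutional networks nor the dependence on $p$ found here was known.

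Several ingredients of our proofs are borrowed. Random sparsification goes back to Maurey [14], and medians of random sketches were applied to networks in [15]. We use the metric form of the median described in [16], and an elementary linear case of zero-pattern counting [17]. The lower bound relies on results of Bourgain [18] and Rudin [19], on the classical fact that bounded functions on a $\Lambda(p)$ set are $L^p$ multipliers, and on a windowing argument in the style of Jodeit [20].

### B. Motivation and Contributions

**Motivation.** For a single-channel convolution, the $\ell_1$ norm of the filter is its operator norm on $\ell_\infty$, and the peak frequency response is its operator norm on $\ell_2$. The second can be smaller by the square root of the filter length in every layer. The two convolutional bounds of [1] therefore raise the question of how far one can move from the first norm to the second before the filter length must reappear.

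**Contributions.** Our results are as follows.

1. **Matching bounds for every operator norm.** We determine the sample complexity jointly in the filter length and the normalized margin for all $p\in[2,\infty]$. The upper bound does not depend on the signal length, even logarithmically.
2. **The limits of the two bounds in [1].** The Toeplitz bound [1, Theorem 4] can be made linear in the norm product, and this is optimal. The circulant bound [1, Theorem 3] is false: two layers already shatter a number of points proportional to the filter length at constant normalized margin.
3. **A phase transition at $p=4$.** A quadratic bound free of the filter length exists if and only if $p\ge4$. Below this threshold the optimal exponent is $4/(p-2)$.

Section II fixes the setting and states the results that we cite. Section III presents the two main theorems, and Section IV specializes them. Section V concludes, and the proofs are in the appendix.

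## II. Preliminaries

**Notation.** For a vector, $\|\cdot\|_p$ is the $\ell_p$ norm. For a linear map, it is the operator norm from $\ell_p$ to $\ell_p$. We write $\phi$ for the ReLU and set
$$\alpha=\tfrac12-\tfrac1p .$$
The letter $C$ denotes absolute constants and $C_p$ denotes constants depending only on $p$. Their values may change between occurrences.

A signal with $c$ channels is a real function on $G\times\{1,\dots,c\}$, where $G=\mathbb Z_h$ or $G=\mathbb Z$. A layer with filter $w$ of length $k\le h$ acts by
$$(Wz)(t,a)=\sum_{s=0}^{k-1}\sum_{b=1}^{c}w(s,a,b)\,z(t+s,b).$$
Inputs are supported on positions $0,\dots,h-1$ and satisfy $\|x\|_2\le B$. The network computes $W_d\phi(\cdots\phi(W_1x))$. Its scores $f_w(x)\in\mathbb R^K$, with $2\le K\le h$, are the values at positions $0,\dots,K-1$ of the first channel. (The extraction of scores is left implicit in [1]. This choice adds no parameters.)

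For $c=1$, the case $G=\mathbb Z_h$ is the circulant model of [1], and $G=\mathbb Z$ is its Toeplitz model. Indeed, on $\mathbb Z$ all signals vanish at positions $t\ge h$, and negative positions never affect nonnegative ones.

### A. Norm-based Bounds

**Margin loss.** Let $L_\gamma(f_w)$ be the probability that $f_w(x)[y]\le\gamma+\max_{j\ne y}f_w(x)[j]$. Let $\hat L_\gamma(f_w)$ be the frequency of this event in $m$ independent examples.

**Norm product.** For $2\le p\le\infty$, define
$$\|W\|_{(p)}=\max\{\|W\|_2,\|W\|_p\},\qquad \rho_p(w)=\frac B\gamma\prod_{l=1}^d\|W_l\|_{(p)} .$$
By the Riesz–Thorin theorem, $\|W\|_{(p)}$ is nondecreasing in $p$. For $c=1$, the transpose of $W$ is conjugate to $W$ by a reflection, so duality and interpolation give $\|W\|_{(p)}=\|W\|_p$. In that case $\|W\|_\infty=\|w\|_1$.

**The bounds of [1].** For $c=1$, both have the form
$$L_0(f_w)\le\hat L_\gamma(f_w)+\mathcal O\left(\sqrt{\frac{\Delta+\gamma^{-2}\ln(dm/\delta)}{m}}\right).\tag{1}$$
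We read them for layers rescaled to a common norm $\beta$, which makes their formulas unambiguous. For circulant layers with $k=h$ and $\|W_l\|_2=\beta$, the stated term is
$$\Delta^{\rm circ}=\frac{B^2d^2K\beta^{2d-2}}{\gamma^2}\sum_l\|w_l\|_2^2\;\le\; d^3K\rho_2(w)^2.\tag{2}$$
For Toeplitz layers with $\|w_l\|_1=\beta$, the best choice of sensitivity matrix in [1] gives
$$\Delta^{\rm toep}=\frac{B^2d^2k\beta^{2d-2}}{\gamma^2}\sum_l\|w_l\|_2^2\;\ge\; d^3\rho_\infty(w)^2.\tag{3}$$

### B. Proof Techniques

We use four published results.

**Covering bound** [21, Theorem 10.1], applied to the margin function. Suppose that on any $2m$ inputs, the scores of every network in a class are entrywise within $\gamma/10$ of one of $\mathcal N$ fixed arrays. Then, with probability at least $1-\delta$, every network in the class satisfies
$$L_0\le\hat L_\gamma+\sqrt{8\ln(2\mathcal N/\delta)/m}.\tag{4}$$

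**Rosenthal's inequality** [22]. For independent centered variables $Y_j$ and $r\ge2$,
$$\mathbb E\Big|\sum_jY_j\Big|^r\le(Cr)^r\Big[\Big(\sum_j\mathbb EY_j^2\Big)^{r/2}+\sum_j\mathbb E|Y_j|^r\Big].\tag{5}$$

**Flat signs** [19]. For every $N$ there are $\sigma_0,\dots,\sigma_{N-1}\in\{\pm1\}$ with
$$\sup_\omega\Big|\sum_t\sigma_te^{\mathrm it\omega}\Big|\le5\sqrt N.\tag{6}$$

**Bourgain's theorem** [18, Theorem 1]. Let $2<p<\infty$. Any $n$ orthonormal functions bounded by $1$ on a probability space contain a subfamily of size at least $n^{2/p}$ on whose span $\|g\|_{L^p}\le C_p\|g\|_{L^2}$.

## III. A Unified Characterization

All cases are described by the function
$$\Psi_p(k,\rho)=\begin{cases}k,&p=2,\\[2pt] \min\{k,\ \rho^2k^{4/p-1},\ \rho^{4/(p-2)}\},&2<p<4,\\[2pt] \min\{k,\ \rho^{p/(p-2)}\},&4\le p\le\infty,\end{cases}$$
where $p/(p-2)=1$ at $p=\infty$.

### A. The Upper Bound

**Theorem 1.** *Let $p\in[2,\infty]$, $\gamma>0$ and $\delta\in(0,1)$. For any data distribution, with probability at least $1-\delta$, every network of the given architecture satisfies*
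$$L_0(f_w)\le\hat L_\gamma(f_w)+C_p\sqrt{\frac{c^3d\,\Psi_p(k,d\rho)\,\zeta^4+\ln(1/\delta)}{m}},$$
*where $\rho=\max\{1,\rho_p(w)\}$ and $\zeta=\ln(2mdcK\rho)$.*

*Proof.* See Appendix A. ∎

**Remark 1.** The proof bounds signals in $\ell_2$ but measures errors in $\ell_p$, where they are smaller and still propagate without growth. Ordinary subsampling of a filter does not fully exploit this, because a rare, heavily reweighted coefficient may meet a large signal entry. Our sketch lets each sampled coefficient ignore the signal entries that are too large for it. The sketch is therefore nonlinear and biased, but its bias is no larger than our bound on its fluctuation.

### B. The Lower Bound

A class *shatters* a set of inputs if it realizes each labeling of them by two classes with margin greater than $\gamma$.

**Theorem 2.** *Let $p\in[2,\infty]$, $d\ge2$, $c\ge1$ and $K=2$. Suppose that $h\ge k\ge C_p$ and $\rho\ge C_p$. In both the circulant and the Toeplitz model, the networks with $\rho_p(w)\le\rho$ shatter a set of*
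$$n\ge\Psi_p(k,\rho)/C_p$$
*inputs. Moreover, there is a distribution for which, at every sample size $m$,*
$$\mathbb E\sup_{\rho_p(w)\le\rho}\big[L_0(f_w)-\hat L_\gamma(f_w)\big]\ge\tfrac14\min\big\{1,\sqrt{n/m}\big\}.$$

*Proof.* See Appendix B. ∎

**Remark 2.** For fixed $p$, $d\ge2$ and $c$, the two theorems identify the worst-case generalization gap as $\min\{1,\sqrt{\Psi_p(k,\rho)/m}\}$, up to logarithms in $m$ and $\rho$. In the construction, each input contains its own pure tone, and the first filter stores the label as the sign of its response to that tone. The ReLU spreads this sign over the whole frequency band. The last filter collects it with a flat, and hence small, frequency response.

## IV. Specific Operator Norms

In this section $c=1$, as in [1].

### A. The Spectral Norm

**Corollary 1.** *Consider the circulant model with $k=h\ge6500$, $d=K=2$ and $B=\gamma=1$. There is a distribution such that, for every sample of size $m\le h/66$, some network satisfies*
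$$\|W_1\|_2=\|W_2\|_2\le\sqrt{390},\qquad\hat L_\gamma(f_w)=0,\qquad L_0(f_w)\ge\tfrac12 .$$

*Proof.* See Appendix C. ∎

**Remark 3.** For these networks (2) is bounded by a constant, so the gap allowed by (1) tends to zero along $m=\lfloor h/66\rfloor$. Hence [1, Theorem 3] does not hold. Its factor $K$ would have to be replaced by a factor of order $h$, the number of parameters per layer. The argument in [1] treats the ReLU as approximately commuting with the Fourier transform, and our example exploits the failure of that step.

### B. The $\ell_1$ Filter Norm

**Corollary 2.** *With probability at least $1-\delta$, every Toeplitz or circulant network satisfies*
$$L_0(f_w)\le\hat L_\gamma(f_w)+C\sqrt{\frac{d^2\rho\,\zeta^4+\ln(1/\delta)}{m}},\qquad\rho=\max\Big\{1,\frac B\gamma\prod_l\|w_l\|_1\Big\}.$$
*For every $d\ge2$, no bound uniform in $k$ holds with a smaller power of $\rho$.*

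*Proof.* Take $p=\infty$ in Theorems 1 and 2, with $k\ge\rho$ in the latter. ∎

**Remark 4.** Up to logarithms, this replaces (3), which is at least $d^3\rho^2$, by $d^2\rho$. It also improves on the term $(d+\ln h)\rho^2$ of [5, Theorem 2] once $\rho$ exceeds $d$ by a polylogarithmic factor. That result needs only $\|x\|_\infty\le B$, whereas ours uses the Euclidean input bound assumed in [1].

### C. Intermediate Norms

**Corollary 3.** *Fix $d\ge2$ and $p>2$. Up to logarithms, the smallest complexity term in $\rho=\rho_p(w)$ that is valid for all $k$ and $h$ is*
$$\rho^{\max\{p,4\}/(p-2)}.$$
*In particular, the term $\rho^2$ suffices if and only if $p\ge4$. At $p=4$, Theorem 1 gives $d^3\rho^2$.*

*Proof.* The displayed expression equals $\max_k\Psi_p(k,\rho)$. Apply Theorems 1 and 2. ∎

**Remark 5.** Thus the right side of (2) becomes a valid complexity term, up to logarithms and without the factor $K$, when $\ell_4$ operator norms replace spectral norms. No smaller $p$ has this property. Intermediate norms can be much smaller than $\ell_1$ norms. For example, the truncated discrete Hilbert transform has bounded $\ell_4$ operator norm, while its $\ell_1$ norm grows like $\ln k$.

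For $2<p<4$ there are three regimes. Parameter counting is optimal for $k\le\rho^{p/(p-2)}$. The complexity then grows as $\rho^2k^{4/p-1}$, and it saturates at $k=\rho^{2p/(p-2)}$.

## V. Conclusion

We determined the optimal margin bound for fully convolutional ReLU networks under every $\ell_p$ operator norm with $p\ge2$. The dependence on the norm product is linear at $p=\infty$ and quadratic at $p=4$. Its exponent diverges as $p$ approaches $2$, where only parameter counting remains. The bounds match in the filter length, the margin and the sample size, up to logarithms. We do not claim that the polynomial factors in depth and channel count are optimal. In particular, we do not know whether the linear bound at $p=\infty$ holds with no dependence on depth.

## VI. Appendix

### A. Proof of Theorem 1

The proof has two main parts.

- Each layer is replaced by short lists of sampled filter coefficients, from which a decoder recovers all scores on a given set of inputs.
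- The decoder uses the positions of these coefficients only through equality tests, so its possible outputs can be counted without reference to $h$ or $k$.

Fix $\rho\ge1$ and $2m$ inputs, and consider the class $\rho_p(w)\le\rho$. By homogeneity we may assume that $B=1$, that $\|W_l\|_{(p)}\le1$ for all $l$, and that $\gamma=1/\rho$. Put
$$\epsilon=\frac1{30d\rho}.$$
To apply (4), it suffices to approximate all scores within $3d\epsilon$. Steps 1–5 assume $2<p<\infty$.

#### 1) A nonlinear sketch of one layer

Call $j=(s,a,b)$ a *tap*, and write $W=\sum_jw_jS_j$, where $(S_jz)(t,a')=\mathbf 1[a'=a]\,z(t+s,b)$. For a standard basis vector $e_\iota$, the nonzero vectors among the $S_je_\iota$ are distinct basis vectors. Hence, for any coefficients $v$ and any $r\ge1$,
$$\Big\|\sum_jv_jS_je_\iota\Big\|_r\le\|v\|_r.\tag{7}$$
For $\pi\in(0,1]$, let $[z]_\pi$ be obtained from $z$ by zeroing the entries with $z_\iota^2>\pi$. Taps with $w_j=0$ are ignored throughout.

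**Lemma 1.** *Let $2\le r<\infty$, and let $\xi_j$ be independent Bernoulli variables with means $\pi_j\in(0,1]$. Define*
$$\widetilde W(z)=\sum_j\frac{\xi_jw_j}{\pi_j}S_j[z]_{\pi_j},\qquad V=\Big(\sum_{j:\pi_j<1}|w_j|^r\pi_j^{-r/2}\Big)^{1/r}.$$
*There is an absolute constant $C_0\ge1$ such that $\mathbb E\|\widetilde W(z)-Wz\|_r\le C_0rV$ whenever $\|z\|_2\le1$.*

*Proof.* Taps with $\pi_j=1$ contribute no error, so we omit them. Put $v_j=|w_j|\pi_j^{-1/2}$, so that $\|v\|_r=V$. The bias is
$$Wz-\mathbb E\widetilde W(z)=\sum_\iota z_\iota\sum_{j:\pi_j<z_\iota^2}w_jS_je_\iota .$$
In the inner sum, $|w_j|\le v_j|z_\iota|$. By (7), the bias has $\ell_r$ norm at most $\sum_\iota z_\iota^2V\le V$.

At an output coordinate $o$, the fluctuation is the sum over $j$ of the independent centered variables
$$Y_{j,o}=(\xi_j/\pi_j-1)\,w_j\,(S_j[z]_{\pi_j})_o .$$
For every $u\ge2$,
$$\mathbb E|\xi_j/\pi_j-1|^u=\pi_j^{1-u}\big[(1-\pi_j)^u+(1-\pi_j)\pi_j^{u-1}\big]\le\pi_j^{1-u}.$$
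Taking $u=2$ shows that the vector of variances is entrywise at most $\sum_\iota z_\iota^2\sum_jv_j^2S_je_\iota$. By (7), its $\ell_{r/2}$ norm is at most $V^2$, that is,
$$\sum_o\Big(\sum_j\mathbb EY_{j,o}^2\Big)^{r/2}\le V^r.$$
The truncation gives $\|[z]_\pi\|_r^r\le\pi^{r/2-1}$. Taking $u=r$, we obtain
$$\sum_{o,j}\mathbb E|Y_{j,o}|^r\le\sum_j|w_j|^r\pi_j^{1-r}\pi_j^{r/2-1}=V^r.$$
Summing (5) over $o$ yields $\mathbb E\|\widetilde W(z)-\mathbb E\widetilde W(z)\|_r^r\le2(CrV)^r$. Jensen's inequality completes the proof. ∎

#### 2) The choice of sampling probabilities

Let $q=p/(p-1)$ and $\mu_j=|w_j|^q$. Since $\|W\|_p\le1$, each row of $W$ has $\ell_q$ norm at most $1$. Taking one row per output channel gives $\sum_j\mu_j\le c$.

For a parameter $M\ge1$, let $\pi_j$ be $\min\{1,M\mu_j\}$ rounded up to an integer power of two. Then $\sum_j\pi_j\le2cM$. Since $1-q/2=q\alpha$,
$$V\le M^{-1/2}\Big(\sum_{j:\mu_j<1/M}\mu_j^{\alpha r}\Big)^{1/r}.\tag{8}$$
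We use three choices of the exponent $r$, an accuracy $\eta$, and a cost $\psi$.

| Case | Range | $r$ | Bound on $V$ | $\eta$ | $\psi$ |
|---|---|---|---|---|---|
| (a) | $p\ge4$ | $p$ | $cM^{-2\alpha}$ | $\epsilon$ | $\epsilon^{-p/(p-2)}$ |
| (b) | $p<4$ | $p$ | $ck^{2/p-1/2}M^{-1/2}$ | $\epsilon$ | $k^{4/p-1}\epsilon^{-2}$ |
| (c) | $p<4$ | $1/\alpha$ | $cM^{-1/2}$ | $\epsilon^{2/(p-2)}$ | $\epsilon^{-4/(p-2)}$ |

The bounds on $V$ follow from (8). In (a), $\alpha p\ge1$, so the sum is at most $cM^{1-\alpha p}$. In (b), $\alpha p<1$ and there are at most $c^2k$ taps, so by Hölder's inequality the sum is at most $c^{\alpha p}(c^2k)^{1-\alpha p}$. In (c), the sum is at most $c$.

For $p<4$, use whichever of (b) and (c) has the smaller $\psi$. Set $M=(32C_0rc)^2\psi$. Using $2\alpha\ge1/2$ in case (a), we have in all cases
$$C_0rV\le\eta/32.\tag{9}$$
In all cases we also have, for any vector $u$,
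$$\|u\|_2\le2\ \text{ and }\ \|u\|_r\le2\eta\quad\Longrightarrow\quad\|u\|_p\le2\epsilon.\tag{10}$$
This is immediate in (a) and (b). In (c), it follows from $\|u\|_p\le\|u\|_2^{1-\kappa}\|u\|_r^\kappa$ with $\kappa=(p-2)/2$.

#### 3) A finite description of one layer

Put
$$\tau=\epsilon^{p/(p-2)},\qquad T=\lceil32cM\rceil,\qquad J=\lceil4\ln(4m)\rceil .$$
Call $z$ *sparse* if $\|z\|_2\le1$ and each nonzero entry has modulus at least $\tau$. Such a signal has at most $\tau^{-2}$ nonzero entries. Let $\Theta$ zero the entries of modulus below $\tau$. For $\|z\|_2\le1$, the signal $\Theta z$ is sparse and
$$\|z-\Theta z\|_p\le\tau^{1-2/p}=\epsilon.\tag{11}$$

An *item* consists of a tap $j$, a threshold $\pi\in[\tau^2,1]$ that is a power of two, and a coefficient $\lambda\in[-\tau^{-2},\tau^{-2}]$ that is a multiple of $\eta/(2T)$. It maps $z$ to $\lambda S_j[z]_\pi$. A *list* consists of $T$ items and acts as their sum.

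**Lemma 2.** *Let $\|W\|_{(p)}\le1$, and let $2m$ sparse signals be given. There are $J$ lists such that, for each given signal $z$, more than half of the lists map $z$ to within $\eta$ of $Wz$ in $\ell_r$.*

*Proof.* Draw $J$ independent copies of the sketch. Call a copy good for $z$ if it samples at most $T$ taps and has error at most $\eta/2$ on $z$. By Lemma 1, (9) and Markov's inequality, a copy is good with probability at least $7/8$. By Hoeffding's inequality, the probability that at most half of the copies are good for $z$ is at most $e^{-9J/32}<1/(2m)$. We can therefore fix an outcome with a good majority for every given signal.

Replace each copy with more than $T$ taps by the zero map. Delete the taps with $\pi_j<\tau^2$, which act as zero on sparse signals. Since $|w_j|\le1$, the remaining coefficients $w_j/\pi_j$ have modulus at most $\tau^{-2}$. Round them toward zero to multiples of $\eta/(2T)$. This changes each output by at most $\eta/2$ in $\ell_r$. Finally, pad each copy to length $T$ with zero coefficients. ∎

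#### 4) The decoder

Given $J$ lists for each layer and an input $x$, set $z_0=\Theta x$. For $l=1,\dots,d$, do the following.

1. Apply the lists of layer $l$ to $z_{l-1}$, obtaining $u^1,\dots,u^J$. Let $\Omega$ be the union of their supports.
2. Choose $g_l$ supported on $\Omega$, with $\|g_l\|_2\le1$, that is within $\eta$ in $\ell_r$ of more than half of the $u^i$. If there is none, set $g_l=0$. The rule for this choice is given in Step 5.
3. Set $z_l=\Theta\phi(g_l)$.

The decoder returns the $K$ score coordinates of $g_d$.

For a network in the class, choose the lists layer by layer. At layer $l$, apply Lemma 2 to $W_l$ and the $2m$ sparse signals $z_{l-1}$ produced by the earlier lists. Restricting $W_lz_{l-1}$ to $\Omega$ increases neither its norm nor its distance to any $u^i$, so an admissible $g_l$ exists.

Any two majorities intersect, so $\|g_l-W_lz_{l-1}\|_r\le2\eta$. Both vectors lie in the Euclidean unit ball, and (10) gives $\|g_l-W_lz_{l-1}\|_p\le2\epsilon$. The maps $W_l$ and $\phi$ are $1$-Lipschitz in $\ell_p$. Together with (11), this shows that the error grows by at most $3\epsilon$ per layer. All decoded scores are therefore within $3d\epsilon$ of the true scores.

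#### 5) Counting the decoded outputs

There are $D=dJT$ items in total. The *type* of an item is everything in it except the shift $s$ of its tap. There are at most $Cc^2T\tau^{-4}\eta^{-1}$ types. Fix all $D$ types, and regard the shifts as an unknown vector $s\in\{0,\dots,k-1\}^D$.

**Lemma 3.** *Suppose that a deterministic procedure accesses $s\in\mathbb R^D$ only through at most $Q$ adaptively chosen tests of whether an affine function of $s$ vanishes. Then it has at most $(Q+1)^D$ possible outputs.*

*Proof.* Track the affine subspace cut out by the tests answered positively so far. It always contains $s$, so it shrinks at most $D$ times. The times at which it shrinks determine the whole run. At those times the answer is positive. At any other time, the answer is positive exactly when the tested function vanishes on the current subspace. There are at most $(Q+1)^D$ such sets of times. ∎

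The decoder can be run as such a procedure. Store each nonzero entry of $z_l$ with its value, its channel, and a formal position $t-s_{i_1}-\dots-s_{i_l}$, where $t\in\{0,\dots,h-1\}$. Applying the next layer's items creates at most $JT\tau^{-2}$ formal positions. Test which pairs coincide in $G$, merge coinciding entries of the same channel, and represent each merged entry by its first formal position in a fixed order.

The vectors $u^i$ are now known in these ordered coordinates. The admissible set for $g_l$ is compact, and we choose its lexicographically first point. This requires no further access to $s$. After the last layer, test which stored positions coincide with $0,\dots,K-1$.

For $G=\mathbb Z$, each comparison is one affine test. For $G=\mathbb Z_h$, all formal positions take values in $(-dh,h)$. A comparison is then settled by testing whether the difference equals $ih$ for each integer $|i|\le d$. Over all $2m$ inputs, the number of tests is at most
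$$Q=2md(2d+1)(JT\tau^{-2}+K)^2 .$$
By Lemma 3,
$$\ln\mathcal N\le dJT\,\ln\!\big(Cc^2T\tau^{-4}\eta^{-1}(Q+1)\big).\tag{12}$$
Since $\psi\le\epsilon^{-\max\{p,4\}/(p-2)}$, the last logarithm is at most $C_p\zeta$. Hence
$$\ln\mathcal N\le C_p\,c^3d\,\psi\,\zeta^2.\tag{13}$$

#### 6) The endpoints and the union bound

For $p=\infty$, apply Steps 1–5 with the exponent $p_0=4+\ln(1/\epsilon)$, which is allowed because $\|W\|_{(p_0)}\le\|W\|_{(\infty)}$. In this case
$$\psi\le e^2/\epsilon,\qquad r=p_0\le C\zeta,\qquad\tau\ge\epsilon^2,\qquad\eta=\epsilon .$$
Thus (12) gives $\ln\mathcal N\le Cc^3d\,\epsilon^{-1}\zeta^4$.

For every $p\ge2$ we may instead count parameters. The spectral norm is a norm on the $c^2k$-dimensional space of filters, and its unit ball contains an $\epsilon$-net of size at most $(3/\epsilon)^{c^2k}$. Replacing each layer by a nearest net point changes the output by at most $d\epsilon$ in $\ell_2$. Hence $\ln\mathcal N\le Cc^2dk\zeta$.

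Taking the smallest of the applicable estimates, we obtain for all $p\in[2,\infty]$
$$\ln\mathcal N\le C_p\,c^3d\,\Psi_p(k,d\rho)\,\zeta^4.$$
Apply (4) to the classes with $\rho=2^i$, $i\ge0$, with failure probabilities $2^{-i-1}\delta$. Rounding $\rho$ up to a power of two changes $\Psi_p$ by a factor of at most $C_p$, and the union bound adds $\mathcal O(\ln2\rho)$ to the numerator. This proves the theorem. ∎

### B. Proof of Theorem 2

It suffices to treat $c=1$ and $d=2$. Extra channels can be set to zero, and identity layers can be inserted after the first ReLU.

Let $N$ be odd with $400\le N\le k/16$, and let $E\subseteq\{1,\dots,(N-1)/2\}$ be nonempty. Write $\chi_e(t)=\exp(2\pi\mathrm iet/N)$. Let $\Lambda(E)\ge1$ be the smallest constant such that $\|g\|_{L^p}\le\Lambda(E)\|g\|_{L^2}$ on the span of $\{\chi_e:e\in E\}$. These norms refer to the uniform probability measure on $\mathbb Z_N$. Steps 1 and 2 prove the following lemma.

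**Lemma 4.** *The networks with $\rho_p(w)\le390\,\Lambda(E)N^{\alpha}$ shatter $|E|$ inputs.*

#### 1) A network on a small cyclic group

We work on $H=\mathbb Z_2\times\mathbb Z_N$, which is cyclic of order $2N$. Every signal on $H$ is uniquely of the form $z(b,t)=z_+(t)+(-1)^bz_-(t)$. The projections onto the two summands are contractions in $\ell_p$.

Given signs $\theta\in\{\pm1\}^E$, let $F_\theta$ be the real convolution on $\mathbb Z_N$ that multiplies the frequencies $\pm e$ by $\theta_e$ for $e\in E$, and all other frequencies by zero. For real $g$, we have $F_\theta g=2\operatorname{Re}\sum_{e\in E}\theta_e\hat g(e)\chi_e$. Therefore
$$\|F_\theta g\|_{L^p}\le2\Lambda(E)\|g\|_{L^2}\le2\Lambda(E)\|g\|_{L^p}.$$
The first layer is
$$(A_\theta z)(b,t)=z_+(t)+(-1)^b(F_\theta z_-)(t).$$
It commutes with translations of $H$, so it is a convolution, and
$$\|A_\theta\|_p\le1+2\Lambda(E)\le3\Lambda(E).\tag{14}$$

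The second layer $R$ has the filter $(b,t)\mapsto(-1)^b\sigma_t$, with $\sigma$ from (6). We have $\|R\|_2\le10\sqrt N$ and $\|R\|_\infty=2N$. Interpolation gives
$$\|R\|_p\le10N^{1-1/p}.\tag{15}$$

For $e\in E$, write $\varphi_e(t)=\cos(2\pi et/N)$ and define the input
$$x_e(b,t)=\big(\sigma_t+(-1)^b\big)\varphi_e(t).$$
Since $\sum_t\varphi_e(t)^2=N/2$, we have $\|x_e\|_2^2=2N$. Moreover,
$$(A_\theta x_e)(b,t)=\big(\sigma_t+\theta_e(-1)^b\big)\varphi_e(t).$$
For each $t$, this vanishes unless $(-1)^b=\theta_e\sigma_t$. At that value of $b$ it equals $2\sigma_t\varphi_e(t)$, and the filter of $R$ equals $\theta_e$. Using $2\phi(u)=|u|+u$, $|\varphi_e|\ge\varphi_e^2$ and (6), we get
$$\theta_e\,\big(R\phi(A_\theta x_e)\big)(0)=\sum_t|\varphi_e(t)|+\sum_t\sigma_t\varphi_e(t)\ge\frac N2-5\sqrt N\ge\frac N4.\tag{16}$$

#### 2) Transfer to the Toeplitz and circulant models

Identify $H$ with $\mathbb Z_P$, where $P=2N$. For a convolution $U$ on $\mathbb Z_P$ with filter $u$, let $\bar U$ be the convolution on $\mathbb Z$ with filter
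$$\bar u(s)=u(s\bmod P)\,\max\{0,\,1-|s-P|/P\}.$$
This filter is supported in $(0,2P)$, and it has two properties.

First, for $0\le s<P$, the window weights at $s$ and $s+P$ sum to one. Hence $(\bar U\bar z)(t)=(Uz)(t\bmod P)$ whenever $\bar z$ agrees with the periodic extension of $z$ on $[t,t+2P)$.

Second, $\|\bar U\|_p\le\|U\|_p$. To see this, consider the $P$ partitions of $\mathbb Z$ into intervals of length $P$. For each partition, form the block-diagonal operator with a copy of $U$ on every interval. Two positions $t,t'$ share an interval in a fraction $\max\{0,1-|t'-t|/P\}$ of the partitions. The average of these operators is therefore $\bar U$ up to a shift by $P$.

Let $\bar x_e$ be the periodic extension of $x_e$ on $[0,4P)$, and zero elsewhere. Then $\|\bar x_e\|_2\le3\sqrt N$. By the first property, applied twice, (16) holds for $\bar R$, $\bar A_\theta$ and $\bar x_e$. By the second property, (14) and (15) are preserved.

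Now move every filter coefficient and every input entry from position $s$ to position $2s$. The layers then act separately on even and odd positions, so all norms are unchanged. The score at position $0$ is unchanged, and the score at position $1$ is zero. The filters are supported in $[0,8N)$ and the inputs in $[0,16N)$, which is allowed because $16N\le k\le h$.

The same filters and inputs work on $\mathbb Z_h$, since the two scores involve no wrap-around. A filter's operator norm on $\mathbb Z_h$ is at most its norm on $\mathbb Z$, as one sees by applying it to increasingly many periods of a periodic signal.

Finally, multiply the inputs by $B/(3\sqrt N)$ and the last layer by $13\gamma/(B\sqrt N)$. By (16), the difference between the two scores on input $e$ has sign $\theta_e$ and modulus at least $13\gamma/12$. By (14) and (15),
$$\rho_p(w)\le3\Lambda(E)\cdot10N^{1-1/p}\cdot13N^{-1/2}=390\,\Lambda(E)N^\alpha .$$
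This proves Lemma 4.

#### 3) The choice of frequencies

In each case below, the assumption $k,\rho\ge C_p$ ensures $N\ge400$.

*Case $p=2$.* Here $\Lambda(E)=1$ and $\alpha=0$. Take the largest odd $N\le k/16$ and all $(N-1)/2$ frequencies. For $k\ge6500$, this gives
$$n\ge k/33\quad\text{with}\quad\rho_2(w)\le390.\tag{17}$$

*Case $p\ge4$.* On the span in question, $\|g\|_{L^\infty}\le|E|^{1/2}\|g\|_{L^2}$. Hölder's inequality then gives $\Lambda(E)\le|E|^\alpha\le N^\alpha$. Take the largest odd
$$N\le\min\{k/16,\ (\rho/390)^{p/(p-2)}\}$$
and all $(N-1)/2$ frequencies. Since $2\alpha=(p-2)/p$, Lemma 4 gives $\rho_p(w)\le\rho$ and $n\ge\Psi_p(k,\rho)/C$.

*Case $2<p<4$.* We claim that for each integer $1\le n\le N/4$ there is a set $E$ of size $n$ with
$$\Lambda(E)\le b_p\big(1+\sqrt n\,N^{-1/p}\big),\tag{18}$$
where $b_p$ depends only on $p$. Apply Bourgain's theorem repeatedly to the unused frequencies until $n$ have been chosen, trimming the last piece. At least $N/4$ frequencies are available each time, so at most $1+4nN^{-2/p}$ disjoint pieces are needed. The triangle inequality over the pieces, followed by the Cauchy–Schwarz inequality and orthogonality, proves (18).

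Put $\rho'=\rho/(780b_p)$. Take the largest odd $N\le\min\{k/16,(\rho')^{1/\alpha}\}$, and set
$$n=\big\lfloor\min\{N/4,\ (\rho')^2N^{4/p-1}\}\big\rfloor .$$
Lemma 4 and (18) give
$$\rho_p(w)\le390\,b_p\big(N^\alpha+\sqrt n\,N^{1/2-2/p}\big)\le780\,b_p\rho'=\rho .$$
Since $2+(4/p-1)/\alpha=4/(p-2)\le1/\alpha$, we also have
$$n\ge C_p^{-1}\min\{k,\ \rho^{1/\alpha},\ \rho^2k^{4/p-1},\ \rho^{4/(p-2)}\}=\Psi_p(k,\rho)/C_p .$$

#### 4) From shattering to the generalization gap

Draw the input uniformly from the $n$ shattered points, and draw the label by an independent fair coin. Every network has $L_0\ge1/2$. Let $Z_e$ be the difference between the two label counts at point $e$ in the sample. A network that realizes the majority labels has
$$\hat L_\gamma=\frac12-\frac1{2m}\sum_e|Z_e|.$$
With $\nu=m/n$, we have $\mathbb EZ_e^2=\nu$ and $\mathbb EZ_e^4\le\nu+3\nu^2$. By Hölder's inequality,
$$\mathbb E|Z_e|\ge\frac{(\mathbb EZ_e^2)^{3/2}}{(\mathbb EZ_e^4)^{1/2}}\ge\frac12\min\{\nu,\sqrt\nu\}.$$
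Summing over $e$ gives an expected gap of at least $\frac14\min\{1,\sqrt{n/m}\}$. ∎

### C. Proof of Corollary 1

Take the uniform distribution on the $n\ge h/33$ points in (17), all with label $1$. A sample of size $m\le h/66$ misses at least half of them. Choose a network that assigns class $1$ to the sampled points and class $2$ to the others, with margin greater than $\gamma$. It has $\hat L_\gamma=0$, $L_0\ge1/2$ and $\|W_1\|_2\|W_2\|_2\le390$. Rescaling the two layers to equal norms does not change the function. ∎
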